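\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Rfix}{\mathcal R_{\mathrm{fix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{TrimWork}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}

\title{Optimal Selectivity Estimation on Drifting Databases\\ for Every Class of Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
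Shen, Panigrahi, and Roy showed that linear queries on a static histogram with $k$ bins can be predicted online with total absolute error $\tilde\Theta(\sqrt k)$, however many queries arrive. We prove a version of this theorem that allows the database to change, applies to every class of linear queries, and is tight up to universal constants. Against sequences of databases with total drift at most $P$ and total loss at most $L$, the minimax regret over all horizons is $\Theta(\kappa P+\sqrt{\kappa PL})$, where $\kappa$ is a geometric parameter of the query class. We show that $\kappa$ is $\Theta(1)$ for point queries, $\Theta(\log^{3/2}k)$ for range queries, and $\Theta(\sqrt k)$ for subset and linear queries. For the last two classes, the optimal regret against a fixed database is $\Theta(\sqrt k+k^{1/4}\sqrt L)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A query optimizer ranks execution plans using estimates of query selectivities. Executing a query reveals its true selectivity, so an estimator can learn from its own workload. Shen, Panigrahi, and Roy~\cite{SPR} analyzed this process as an online learning problem. For a static database with $k$ bins and absolute loss, they proved that the optimal total error on linear queries lies between $\Omega(\sqrt{k/\log k})$ and $O(\sqrt{k\log k})$, independently of the number $T$ of queries.

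That guarantee requires a database that never changes. For changing databases, they bound the regret against the best fixed database by $O(\sqrt{T\log k})$. This bound grows with $T$ even if only a few tuples are updated, and it says little about accuracy when no fixed database fits the workload.

In this work, we determine how much error a given amount of change forces on the learner. The answer is independent of $T$, and we obtain it up to universal constants for every query class.

\subsection{Database and Query Models}

We use the model of~\cite{SPR}. A database is a point $w$ of the probability simplex $\Delta_k\subset\R^k$, where $k\ge2$. A linear query is a vector $v\in[0,1]^k$, and its selectivity is $\ip vw$. A \emph{query class} is any nonempty set $\Q\subseteq[0,1]^k$. Our examples are the following.
\begin{itemize}
\item[-] \emph{Point}, \emph{range}, and \emph{subset queries} are the indicator vectors of singletons, intervals, and arbitrary subsets of $[k]$.
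\item[-] \emph{Conjunctions of $r$ predicates} are defined on the domain $\{-1,1\}^n$, so that $k=2^n$. Each one prescribes the values of $r$ of the $n$ attributes.
\end{itemize}

Differences of databases lie in $E=\{x\in\R^k:\sum_i x_i=0\}$. We measure them by $\|x\|=\frac12\sum_i|x_i|$, the fraction of the data that has moved. Write $\bar v$ for the orthogonal projection of $v$ onto $E$, and put
\[
 \osc(\theta)=\max_i\theta_i-\min_i\theta_i,
 \qquad B=\{\theta\in E:\osc(\theta)\le1\}.
\]
Then $\osc(\theta)=\max\{\ip\theta x:x\in E,\ \|x\|\le1\}$, so $B$ is the dual unit ball.

\subsection{The Online Learning Framework: Drift and Regret}

In round $t$, the learner receives $v_t\in\Q$, predicts $\hat\sigma_t\in[0,1]$, and observes $\sigma_t=\ip{v_t}{w_t}$. The databases $w_t\in\Delta_k$ are arbitrary and hidden. The learner's total loss is $\hat L=\sum_{t=1}^T|\sigma_t-\hat\sigma_t|$.

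Fix any known reference database $u_0\in\Delta_k$. A \emph{comparator} is a sequence $u=(u_1,\dots,u_T)\in\Delta_k^T$. Its \emph{drift} and \emph{loss} are
\[
 P(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|,
 \qquad L(u)=\sum_{t=1}^T|\sigma_t-\ip{v_t}{u_t}|.
\]
The choice of $u_0$ affects the drift by at most $1$.

\smallskip\noindent\textbf{Regret.}
The minimax regret is
\[
 \Reg(\Q,P,L)=\inf_{\text{algorithms}}\ \sup\ \bigl(\E[\hat L]-L(u)\bigr).
\]
The supremum is over all horizons $T$, all instances $(v_t,w_t)_{t\le T}$, and all comparators with $P(u)\le P$ and $L(u)\le L$. Algorithms may be randomized. We define $\Rfix(\Q,L)$ in the same way using only \emph{fixed} comparators, those with $u_1=\dots=u_T$. These have drift at most $1$, so
\begin{equation}\label{eq:fix}
 \Rfix(\Q,L)\le\Reg(\Q,1,L).
\end{equation}

\subsection{Static, Dynamic, and Drifting Databases}

These definitions include both settings of~\cite{SPR} and one further setting.
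\begin{itemize}
\item[-] \emph{Static databases.} The optimal total error is $\Rfix(\Q,0)$.
\item[-] \emph{Dynamic databases.} The optimal regret in the sense of~\cite{SPR}, on instances where the best fixed database has loss at most $L$, is $\Rfix(\Q,L)$.
\item[-] \emph{Drifting databases.} If the true sequence $(w_t)$ has drift at most $P$, the optimal total error is $\Reg(\Q,P,0)$. For example, a table that grows by insertions from $N_0$ to $N_1$ tuples has drift at most $1+\ln(N_1/N_0)$.
\end{itemize}

\subsection{Overview of Results}

Our parameter measures how well bounded noise can hide a shift in the direction of a query. Below, $\TV$ denotes the total variation distance between the laws of two random vectors.

\begin{definition}[Shift constant]
A random vector $Z$ with values in $B$ is \emph{$s$-insensitive} for $\Q$ if
\[
 \TV(Z,\,Z+h\bar v)\le s|h|\qquad\text{for all }v\in\Q,\ h\in\R.
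\]
The \emph{shift constant} $\kappa(\Q)$ is the infimum of the $s>0$ for which such a vector exists.
\end{definition}

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that, for every $k\ge2$, every query class $\Q\subseteq[0,1]^k$, every $u_0\in\Delta_k$, and all $P>0$ and $L\ge0$,
\[
 c\bigl(\kappa P+\sqrt{\kappa PL}\bigr)\ \le\ \Reg(\Q,P,L)\ \le\ 8\kappa P+6\sqrt{\kappa PL},
 \qquad\text{where }\kappa=\kappa(\Q).
\]
\end{theorem}

Table~\ref{tab:kappa} gives the shift constants of the standard classes. For each of them, the bound is attained, up to an additive constant in expectation, by solving polynomially many linear programs per round. A version that knows none of $P$, $L$, and $T$ satisfies the same bound up to a constant factor, with $\kappa P$ replaced by $1+\kappa P$ (Proposition~\ref{prop:adaptive}).

\begin{table}[t]
\centering\small
\caption{Shift constants. In every row except the last, we also prove $\Rfix(\Q,L)=\Theta(\kappa+\sqrt{\kappa L})$.}
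\label{tab:kappa}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Query Class} & $\kappa(\Q)$ & \textbf{Proof}\\\hline
Point & $\Theta(1)$ & Theorem~\ref{thm:subset}\\\hline
Subsets of size at most $\ell$ & $\Theta(\sqrt\ell)$ & Theorem~\ref{thm:subset}\\\hline
Subset, Linear & $\Theta(\sqrt k)$ & Theorem~\ref{thm:subset}\\\hline
Conjunctions of $r$ predicates, $r$ fixed & $\Theta(\log^{(r+1)/2}k)$ & Theorem~\ref{thm:conj}\\\hline
Range & $\Theta(\log^{3/2}k)$ & Theorem~\ref{thm:range}\\\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering\small
\caption{Bounds independent of $T$ for subset and linear queries under absolute loss.}
\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Comparator} & \textbf{Upper Bound from Earlier Work} & \textbf{This Paper}\\\hline
Fixed, loss $0$ & $O(\sqrt{k\log k})$~\cite{SPR}, \ $O(\sqrt k)$~\cite{CLW} & $\Theta(\sqrt k)$\\\hline
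Fixed, loss $L$ & $O(\sqrt k\log k+k^{1/4}\sqrt{L\log k})$~\cite{Sak} & $\Theta(\sqrt k+k^{1/4}\sqrt L)$\\\hline
Drift $P$, loss $0$ & $O(kP)$~\cite{Sel} & $\Theta(\sqrt k\,P)$\\\hline
Drift $P$, loss $L$ & -- & $\Theta(\sqrt k\,P+k^{1/4}\sqrt{PL})$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the case of linear queries with the best bounds we know how to derive from earlier work (see Section~\ref{sec:related}). We do not claim the rate in its first row as new, since the upper bound there follows from a recent result on nested convex body chasing~\cite{CLW}. All our bounds are worst case over the horizon. For a prescribed $T$ and large $L$, the $O(\sqrt{T\log k})$ bound of~\cite{SPR} can be smaller.

\subsection{Overview of Techniques}

\begin{enumerate}
\item \textbf{A trimmed, perturbed work function (Theorem~\ref{thm:upper}).}
We fit a comparator to the history, charging it for drift and loss, and add a random linear reward for its final state. As in Sellke's functional Steiner point~\cite{Sel}, the potential is the expected optimal value. We predict a \emph{trimmed} mean of the resulting selectivities. Shifting the perturbation along the query changes its law by at most $\varepsilon$ in total variation, and discarding both $\varepsilon$-tails absorbs this change. The error is then paid for by the increase in potential, with no additive cost per round.

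\item \textbf{A converse for every query class (Theorem~\ref{thm:lower}).}
Every density on $B$ is sensitive to some query. Choosing such queries greedily produces a random walk that stays in $B$ with exponentially small probability. The step sequences that keep the walk in $B$ are polar to the selectivity changes achievable with unit drift. The reverse Santal\'o inequality therefore gives a set of feasible answers of large volume, which we turn into an adversary.

\item \textbf{The shift constant of range queries (Theorem~\ref{thm:range}).}
By Theorem~\ref{thm:main}, a lower bound on noise is a lower bound on regret. This lets us adapt a recent tree argument from private continual counting~\cite{BDL,HL}.
\end{enumerate}

\noindent\textbf{Summary of Contributions.}
We give (i) a characterization of the optimal regret under absolute loss, for every query class and all budgets on drift and loss, (ii) one algorithm that attains it, and (iii) tight rates for the common query classes.

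\section{General Query Classes}\label{sec:general}

This section proves Theorem~\ref{thm:main}. The classical inequalities that we use are stated in Appendix~\ref{app:tools}. The shift constant is always finite, by Lemma~\ref{lem:cube} below.

\subsection{Upper Bound: The Trimmed Work Function Algorithm}

Let $Z$ be $s$-insensitive for $\Q$. Multiplying $Z$ by an independent random sign preserves this property, because $B=-B$ and total variation is convex. We may thus assume $\E Z=0$. Fix $\varepsilon\in(0,1/4]$ and put $h=\varepsilon/s$. For $u\in\Delta_k^t$ and $\theta\in E$, define
\begin{align}
 C_t(u)&=\sum_{j=1}^t\Bigl(\|u_j-u_{j-1}\|+h\,|\sigma_j-\ip{v_j}{u_j}|\Bigr),\notag\\
 F_t(\theta)&=\min_{u\in\Delta_k^t}\bigl\{C_t(u)-\ip\theta{u_t-u_0}\bigr\}.\label{eq:F}
\end{align}
Let $p_t(\theta)$ be the last entry $u_t$ of a minimizer, with ties broken by any measurable rule, for instance lexicographically. Set $F_0=0$ and $p_0(\theta)=u_0$. Algorithm~\ref{alg:trim} is deterministic, since it depends only on the law of $Z$.

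\begin{algorithm}[htbp]
\caption{Trimmed Work Function (\alg)}\label{alg:trim}
\begin{algorithmic}[1]
\Require The law of a centered $s$-insensitive vector $Z$, and $\varepsilon\in(0,1/4]$
\For{$t=1,2,\dots$}
\State \textbf{Receive} $v_t$, and define $y_t(\theta)=\ip{v_t}{p_{t-1}(\theta)}$
\State \textbf{Compute} the quantile function $q_t:(0,1)\to[0,1]$ of $y_t(Z)$
\State \textbf{Predict} $\hat\sigma_t\gets\frac1{1-2\varepsilon}\int_\varepsilon^{1-\varepsilon}q_t(x)\,dx$
\State \textbf{Observe} $\sigma_t$, which determines $F_t$ and $p_t$ through~\eqref{eq:F}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every instance and for every comparator $u$, \alg\ satisfies
\[
 (1-2\varepsilon)\,\hat L\le L(u)+\frac{s}{\varepsilon}\,P(u).
\]
\end{theorem}

Write $g_t=F_t-F_{t-1}$. We first bound this increment pointwise and then on average.

\begin{lemma}\label{lem:increment}
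If $\theta\in E$, $|\lambda|\le h$, and $\theta'=\theta+\lambda\bar v_t$ lies in $B$, then $g_t(\theta)\ge\lambda\bigl(\sigma_t-y_t(\theta')\bigr)$. In particular, $g_t\ge0$ on $B$.
\end{lemma}

\begin{proof}
Put $a=\ip{v_t}{u_0}$. Every $u\in\Delta_k^t$ satisfies
\[
 h|\sigma_t-\ip{v_t}{u_t}|\ge\lambda(\sigma_t-a)-\ip{\lambda\bar v_t}{u_t-u_0},
 \qquad
 \|u_t-u_{t-1}\|\ge\ip{\theta'}{u_t-u_{t-1}}.
\]
The second inequality uses $\theta'\in B$. Substituting both into~\eqref{eq:F} gives
\[
 F_t(\theta)\ge F_{t-1}(\theta')+\lambda(\sigma_t-a).
\]
The minimizer chosen for $F_{t-1}(\theta')$ is feasible for $F_{t-1}(\theta)$, so
\[
 F_{t-1}(\theta)\le F_{t-1}(\theta')+\lambda\bigl(y_t(\theta')-a\bigr).
\]
Subtracting proves the first claim. For the second, take $\lambda=0$.
\end{proof}

\begin{lemma}\label{lem:step}
In every round, $\E g_t(Z)\ge h(1-2\varepsilon)\,|\sigma_t-\hat\sigma_t|$.
\end{lemma}

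\begin{proof}
Adding the optimality inequalities of the minimizers at $\theta$ and $\theta'$ gives
$\ip{\theta-\theta'}{p_{t-1}(\theta)-p_{t-1}(\theta')}\ge0$.
Hence $y_t(\theta-h\bar v_t)\le y_t(\theta+h\bar v_t)$. Define
\[
 e^+(\theta)=(y_t(\theta)-\sigma_t)_+\mathbf 1_B(\theta),\qquad
 e^-(\theta)=(\sigma_t-y_t(\theta))_+\mathbf 1_B(\theta).
\]
By this monotonicity, at most one of $e^+(\theta-h\bar v_t)$ and $e^-(\theta+h\bar v_t)$ is positive. Lemma~\ref{lem:increment} with $\lambda\in\{-h,0,h\}$ therefore gives
\begin{equation}\label{eq:two}
 g_t(\theta)\ge h\bigl[e^+(\theta-h\bar v_t)+e^-(\theta+h\bar v_t)\bigr]\qquad\text{for all }\theta\in B.
\end{equation}
Since $Z\in B$ and $\TV(Z,Z-h\bar v_t)\le\varepsilon$,
\begin{align*}
 \E e^+(Z-h\bar v_t)
 &=\int_0^\infty\Prob\bigl(e^+(Z-h\bar v_t)>z\bigr)\,dz\\
 &\ge\int_0^\infty\bigl(\Prob(y_t(Z)>\sigma_t+z)-\varepsilon\bigr)_+dz
 =\int_0^{1-\varepsilon}(q_t(x)-\sigma_t)_+\,dx.
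\end{align*}
In the same way, $\E e^-(Z+h\bar v_t)\ge\int_\varepsilon^1(\sigma_t-q_t(x))_+\,dx$. By~\eqref{eq:two} and Jensen's inequality,
\[
 \E g_t(Z)\ge h\int_\varepsilon^{1-\varepsilon}|q_t(x)-\sigma_t|\,dx
 \ge h(1-2\varepsilon)|\hat\sigma_t-\sigma_t|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sum Lemma~\ref{lem:step} over $t$, and use $u$ as a candidate in~\eqref{eq:F}. Since $\E Z=0$,
\[
 h(1-2\varepsilon)\hat L\le\E F_T(Z)\le C_T(u)=P(u)+hL(u).
\]
Now divide by $h=\varepsilon/s$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $P(u)\le P$ and $L(u)\le L$, Theorem~\ref{thm:upper} gives $\hat L-L(u)\le4\varepsilon L+2sP/\varepsilon$. If $L\le8sP$, take $\varepsilon=1/4$ to get $L+8sP\le\sqrt{8sPL}+8sP$. Otherwise, take $\varepsilon=\sqrt{sP/(2L)}$ to get $4\sqrt{2sPL}$. Both are at most $8sP+6\sqrt{sPL}$. Let $s$ decrease to $\kappa$.
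\end{proof}

\noindent\textbf{Implementation.}
For a given $\theta$, problem~\eqref{eq:F} is a linear program with $O(kt)$ variables and constraints. Replace the law of $y_t(Z)$ by the empirical law of $t^4$ independent samples. The $L_1$ distance between two quantile functions equals that between the distribution functions, and here its expectation is at most $1/(2t^2)$. The prediction thus changes by at most $1/t^2$ in expectation, and the expected total loss grows by less than $2$. The perturbations of Section~\ref{sec:classes} can all be sampled efficiently.

\subsection{Lower Bound: From Sensitivity to Volume}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that $\Reg(\Q,P,L)\ge c(\kappa P+\sqrt{\kappa PL})$ for all $\Q$, $u_0$, $P>0$, and $L\ge0$, where $\kappa=\kappa(\Q)$. For $L=0$, the adversary needs at most $k\lceil P/2\rceil$ rounds.
\end{theorem}

We may assume $\kappa>0$. Let $c_0$ be the constant of Lemma~\ref{lem:BM}, and put
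\[
 M=(80e/c_0)^2,\qquad b=M/\kappa.
\]
Let $\xi,\xi_1,\dots,\xi_k$ be independent with density $e^{-|x|/b}/(2b)$. For a function $f$ on $E$, the norm $\|f\|_2$ is taken with respect to Lebesgue measure on $E$.

\smallskip\noindent\textbf{Construction of the queries.}
The first lemma supplies one query at a time.

\begin{lemma}\label{lem:contract}
Let $f:E\to[0,1]$ be log-concave and vanish outside $B$. Then some $v\in\Q$ satisfies
\[
 \bigl\|\E f(\cdot+\xi\bar v)\bigr\|_2^2\le\frac{10}{M}\,\|f\|_2^2.
\]
\end{lemma}

\begin{proof}
Assume $\|f\|_2>0$, since otherwise any query works. The density $\rho=f^2/\|f\|_2^2$ is not $(\kappa/2)$-insensitive. Hence there are $v\in\Q$ and $h_0>0$ such that the overlap
\[
 J(h)=\int_E\min\{\rho(\theta),\rho(\theta+h\bar v)\}\,d\theta
\]
satisfies $J(h_0)<1-\kappa h_0/2$. In particular, $h_0<2/\kappa$.

The integrand is jointly log-concave in $(\theta,h)$, so $J$ is log-concave by Lemma~\ref{lem:Prekopa}. It is also even, and $J(0)=1$. For $|h|\ge h_0$ this gives $J(h)\le J(h_0)^{|h|/h_0}\le e^{-\kappa|h|/2}$. Since $J\le1$ and $h_0<2/\kappa$, we have $J(h)\le e^{1-\kappa|h|/2}$ for every $h$.

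A product of two numbers is the product of their minimum and maximum. Thus Cauchy--Schwarz gives
\[
 a(h):=\int_E\sqrt{\rho(\theta)\rho(\theta+h\bar v)}\,d\theta\le\sqrt{2J(h)},
 \qquad\text{so}\qquad
 \int_\R a(h)\,dh\le\frac{8\sqrt{2e}}\kappa\le\frac{20}\kappa.
\]
Expanding the square shows that $\|\E f(\cdot+\xi\bar v)\|_2^2=\|f\|_2^2\,\E a(\xi_1-\xi_2)$. The density of $\xi_1-\xi_2$ is at most $1/(2b)$, so $\E a(\xi_1-\xi_2)\le10/(b\kappa)=10/M$.
\end{proof}

For queries $v_1,\dots,v_m$ and a convex set $U\subseteq\Delta_k^m$ of comparators, define the \emph{answer set}
\[
 G(U)=\bigl\{(\ip{v_t}{u_t})_{t=1}^m:u\in U\bigr\}\subset\R^m.
\]
Let $U_P$ be the compact convex set of comparators with drift at most $P$.

\begin{lemma}\label{lem:volume}
There are $m\in[k]$ and $m$ queries from $\Q$ for which $m\vol(G(U_1))^{1/m}\ge\kappa/(4M)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A walk that leaves $B$.}
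Put $f_0=\mathbf 1_B$. For $j=1,\dots,k$, choose $v_j$ by applying Lemma~\ref{lem:contract} to $f_{j-1}$, and set
\[
 f_j(\theta)=\mathbf 1_B(\theta)\,\E f_{j-1}(\theta+\xi_j\bar v_j).
\]
Each $f_j$ is log-concave by Lemma~\ref{lem:Prekopa}, so the construction can continue. It gives $\|f_k\|_2^2\le(10/M)^k\vol(B)$. For $\theta\in B$, the value $f_k(\theta)$ is the probability that $\theta+\sum_{t\ge j}\xi_t\bar v_t\in B$ for all $j\in[k]$. Define
\[
 K=\Bigl\{\lambda\in\R^k:\sum_{t=j}^k\lambda_t\bar v_t\in B\text{ for all }j\in[k]\Bigr\},
 \qquad p=\Prob\bigl((\xi_1,\dots,\xi_k)\in K/2\bigr).
\]
Then $f_k\ge p$ on $B/2$, which has volume $2^{1-k}\vol(B)$. Therefore
\begin{equation}\label{eq:small}
 p\le(20/M)^{k/2}\le(5/\sqrt M)^k.
\end{equation}

\noindent\textbf{Step 2: Passing to the polar.}
Consider the symmetric compact convex set
\[
 A=\Bigl\{\bigl(\ip{v_t}{d_1+\dots+d_t}\bigr)_{t=1}^k:\ d_j\in E,\ \sum_j\|d_j\|\le1\Bigr\}.
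\]
Exchanging sums gives $\max_{x\in A}\ip\lambda x=\max_j\osc(\sum_{t\ge j}\lambda_t\bar v_t)$. Thus $K$ is the polar of $A$.

Put $\tau=1/(2bk)$ and $W=A+[-\tau,\tau]^k$. Every $\lambda\in W^\circ/2$ lies in $K/2$ and has $\|\lambda\|_1\le1/(2\tau)=bk$. The density of $(\xi_1,\dots,\xi_k)$ at such a point is at least $(2eb)^{-k}$. By~\eqref{eq:small}, $\vol(W^\circ)\le(20eb/\sqrt M)^k$. Lemma~\ref{lem:BM} now gives
\begin{equation}\label{eq:big}
 \vol(W)\ge\Bigl(\frac{c_0\sqrt M}{20ebk}\Bigr)^k=(8\tau)^k.
\end{equation}

\noindent\textbf{Step 3: Selecting a subsequence.}
Let $A_S$ be the projection of $A$ onto the coordinates in $S\subseteq[k]$. Adding a segment to a compact convex set increases its volume by the length of the segment times the volume of the projection along it. Applying this in each coordinate direction gives
\[
 \vol(W)=\sum_{S\subseteq[k]}(2\tau)^{k-|S|}\vol_{|S|}(A_S),\qquad\text{where }\vol_0(A_\emptyset)=1.
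\]
Suppose that $\vol_{|S|}(A_S)\le(2\tau k/|S|)^{|S|}$ for every nonempty $S$. Since $(k/m)^m\le e^{k/e}$ for all $m>0$, the sum is then at most $(4e^{1/e}\tau)^k$, contradicting~\eqref{eq:big}. So some $S$ of size $m\ge1$ satisfies
\[
 m\vol(A_S)^{1/m}>2\tau k=\kappa/M.
\]
We keep the queries indexed by $S$, in their original order.

\smallskip\noindent\textbf{Step 4: Valid databases.}
Take $d_1,\dots,d_k$ as in the definition of $A$. The positive and negative parts $d_j^+,d_j^-\ge0$ of $d_j$ each have total mass $\|d_j\|$. Hence
\[
 u_t^\pm=u_0+\sum_{j\le t}\bigl(d_j^\pm-\|d_j\|\,u_0\bigr)
\]
lies in $\Delta_k$, and $\|u_t^\pm-u_{t-1}^\pm\|\le\|d_t\|$. Both sequences have drift at most $1$, and so do their subsequences indexed by $S$. As $u_t^+-u_t^-=d_1+\dots+d_t$, we obtain $A_S\subseteq G(U_1)-G(U_1)$. By Lemma~\ref{lem:RS}, $\vol(G(U_1))\ge4^{-m}\vol(A_S)$.
\end{proof}

\noindent\textbf{Construction of the answers.}
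A \emph{gap tree} in a set $G\subseteq\R^m$ is a complete binary tree of depth $m$ with real labels on its edges, such that the labels along each root-to-leaf path form a point of $G$. If the two edges leaving a node have labels $a\le a'$, the node has \emph{gap} $a'-a$. The \emph{weight} of the tree is the smallest sum of gaps along a root-to-leaf path. This is a scaled Littlestone tree~\cite{AHKKV} for a fixed query sequence.

\begin{lemma}\label{lem:tree}
Every compact convex $G\subset\R^m$ of positive volume contains a gap tree of weight at least $m\vol(G)^{1/m}/4$.
\end{lemma}

\begin{proof}
By the AM--GM inequality, it suffices to make the product of the gaps on every path at least $4^{-m}\vol(G)$. We use induction on $m$. For $m=1$, take the endpoints of $G$.

For $m>1$, let $\phi(x)$ be the volume of the section of $G$ with first coordinate $x$. This function is log-concave and upper semicontinuous, with compact support. Let $\mu$ be its maximum, let $I_z=\{\phi\ge\mu e^{-z}\}$, and write $I_1=[a,a']$. For $z\ge1$, log-concavity places $I_z$ inside the dilation of $I_1$ by the factor $z$ about a maximizer. Hence
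\[
 \vol(G)=\mu\int_0^\infty e^{-z}|I_z|\,dz
 \le\mu(a'-a)\int_0^\infty e^{-z}\max\{1,z\}\,dz=(1+e^{-1})\mu(a'-a).
\]
The sections at $a$ and $a'$ thus have volume at least $\mu/e\ge\vol(G)/(4(a'-a))$. Label the root edges by $a$ and $a'$, and apply the induction hypothesis to these two sections.
\end{proof}

The next lemma uses the repetition argument of Ben-David, P\'al, and Shalev-Shwartz~\cite{BPS}.

\begin{lemma}\label{lem:adversary}
Suppose that $U$ is convex and $G(U)$ contains a gap tree of weight at least $D>0$. Let $L\ge0$ and $n=2\lfloor L/D\rfloor+1$. For every randomized algorithm, there are an instance with $mn$ rounds and a comparator $u$ such that
\[
 L(u)\le L\qquad\text{and}\qquad\E[\hat L]-L(u)\ge\tfrac18\bigl(D+\sqrt{DL}\bigr).
\]
The comparator is a member of $U$ with every entry repeated $n$ times.
\end{lemma}

\begin{proof}
We first make the gaps sum to exactly $D$ on every path. At the first node of a path where the running sum reaches or exceeds $D$, decrease $a'$ until the sum equals $D$. By convexity, each of the two resulting label sequences extends to a point of $G(U)$. Below that node, follow these extensions with zero gaps.

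The adversary descends this tree. At the $t$-th node it issues $v_t$ for $n$ rounds, with answers drawn independently and uniformly from the two edge labels. Both labels are selectivities of valid databases. It then follows the edge that was drawn more often. Let $u$ be given by a member of $U$ that realizes the final path.

Condition on reaching a node with gap $g$, and let $H\sim\mathrm{Binomial}(n,1/2)$ count the draws of its first edge. The learner's expected loss at this node is at least $gn/2$. The comparator's loss is
\[
 g\min\{H,n-H\}=g\bigl(n/2-|H-n/2|\bigr)\le g(n-1)/2.
\]
Thus $L(u)\le D\lfloor L/D\rfloor\le L$ for every outcome. Lemma~\ref{lem:Kh} gives $\E|H-n/2|\ge\sqrt n/4$, so the expected regret is at least $D\sqrt n/4$. Since $n\ge\max\{1,L/D\}$, this is at least $(D+\sqrt{DL})/8$. The adversary ignores the predictions, so some fixed outcome of its draws attains the bound.
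\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:volume} and~\ref{lem:tree} give a gap tree in $G(U_1)$ of depth at most $k$ and weight at least $\kappa/(16M)$. Put $N=\lceil P/2\rceil$ and $\alpha=P/(2N)\le1$. Replacing each $u_t$ by $u_0+\alpha(u_t-u_0)$ multiplies all drifts and gaps by $\alpha$.

Stack $N$ copies of the scaled tree, repeating the query sequence. The comparator of each copy has drift at most $\alpha$ and ends within distance $\alpha$ of $u_0$. Their concatenation therefore has drift at most $2N\alpha=P$. We obtain a gap tree in $G(U_P)$ of depth at most $kN$ and weight at least $\kappa P/(32M)$. Repeating entries does not change the drift, so Lemma~\ref{lem:adversary} finishes the proof.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Standard Query Classes}\label{sec:classes}

We now prove the entries of Table~\ref{tab:kappa}. The upper bounds use the fact that a random vector $X$ with a Lipschitz density $\rho$ satisfies
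\begin{equation}\label{eq:deriv}
 \TV(X,X+hx)\le\frac{|h|}2\int|\partial_x\rho|.
\end{equation}
For the first two lower bounds, we find a gap tree of some weight $D$ in the answer set of the fixed comparators. Lemma~\ref{lem:adversary}, inequality~\eqref{eq:fix}, and Theorem~\ref{thm:main} then give
\begin{equation}\label{eq:sandwich}
 \tfrac18\bigl(D+\sqrt{DL}\bigr)\le\Rfix(\Q,L)\le8\kappa+6\sqrt{\kappa L},
 \qquad\text{and hence}\qquad\kappa\ge D/64.
\end{equation}

\subsection{Point, Subset, and Linear Queries}

The following estimate uses the classical density of least Fisher information on an interval. Bounds of this form also underlie recent work on vector balancing~\cite{GFL,SV}.

\begin{lemma}\label{lem:cube}
Every query class satisfies $\kappa(\Q)\le\pi\sup_{v\in\Q}\|\bar v\|_2\le\pi\sqrt k/2$.
\end{lemma}

\begin{proof}
Let $X\in\R^k$ have independent coordinates with density $2\cos^2(\pi x)$ on $[-1/2,1/2]$, and let $\rho$ be its density. The coordinates of $\nabla\ln\rho(X)$ are independent and centered, with variance $\int_{-1/2}^{1/2}8\pi^2\sin^2(\pi x)\,dx=4\pi^2$. By Cauchy--Schwarz, $\int|\partial_{\bar v}\rho|\le2\pi\|\bar v\|_2$. Take $Z=\bar X\in B$ and apply~\eqref{eq:deriv}, noting that projection cannot increase total variation. Finally, $\|\bar v\|_2\le\|v-\frac12\mathbf 1\|_2\le\sqrt k/2$.
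\end{proof}

In particular, \alg\ with $\varepsilon=1/4$ has total error at most $4\pi\sqrt k\,P$ on linear queries whenever the database has drift at most $P$. It does not need to know $P$.

\begin{theorem}\label{thm:subset}
For subset queries with at most $\ell$ elements, where $1\le\ell\le k$,
\[
 \kappa=\Theta(\sqrt\ell)\qquad\text{and}\qquad\Rfix(\Q,L)=\Theta\bigl(\sqrt\ell+\ell^{1/4}\sqrt L\bigr).
\]
The same holds for point queries with $\ell=1$, and for linear queries with $\ell=k$.
\end{theorem}

\begin{proof}
Since $\|\bar v\|_2\le\|v\|_2$, Lemma~\ref{lem:cube} gives $\kappa\le\pi\sqrt\ell$.

For the lower bound, we use the Hadamard queries of~\cite{SPR}. Let $d$ be the largest power of two not exceeding $\min\{k,2\ell\}$, so $d\ge\max\{2,\ell/2\}$. Let $H$ be a Hadamard matrix of order $d$ whose first row is all ones. Each of its other $m=d-1$ rows defines a query, namely the set of $d/2\le\ell$ positions where the row equals $1$.

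The answer vectors of fixed databases supported on $[d]$ form a simplex. Its vertices are the columns of $H$, with the first entry deleted, under the map $x\mapsto(\mathbf 1+x)/2$. Its volume is therefore
\[
 \frac{|\det H|}{2^m\,m!}=\frac{d^{d/2}}{2^m\,m!}\ge\Bigl(\frac{\sqrt d}{2m}\Bigr)^m.
\]
Lemma~\ref{lem:tree} gives a gap tree of weight at least $\sqrt d/8$. Apply~\eqref{eq:sandwich}.
\end{proof}

\subsection{Queries with Multiple Predicates}

For structured classes we use correlated Gaussian noise, as in private query release~\cite{NTZ}, with a cutoff that keeps it in $B$.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a matrix with $k$ rows, each of Euclidean norm at most $\beta$, where $\beta>0$. Suppose that every $v\in\Q$ equals $\Gamma x$ for some $x$ with $\|x\|_2\le\alpha$. Then $\kappa(\Q)\le2+4\alpha\beta\sqrt{2\ln(2k)}$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector, with density $\gamma$. Put $R=2\beta\sqrt{2\ln(2k)}$, so that $\E\|\Gamma g\|_\infty\le R/2$. The cutoff $\psi(g)=(1-\|\Gamma g\|_\infty/R)_+$ then has $\E\psi(g)\ge1/2$. Let $X$ have density proportional to $\gamma\psi$. It can be drawn by rejection sampling in at most two expected trials.

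If $\Gamma x=v\in\Q$ and $\|x\|_2\le\alpha$, then $|\partial_x\psi|\le\|v\|_\infty/R\le1/R$. Hence $\int|\partial_x(\gamma\psi)|\le\alpha+1/R$, and~\eqref{eq:deriv} gives $\TV(X,X+hx)\le|h|(\alpha+1/R)$. The vector $Z=\overline{\Gamma X}/(2R)$ lies in $B$, and shifting $X$ by $2Rhx$ shifts $Z$ by $h\bar v$. Thus $Z$ is $(2R\alpha+2)$-insensitive.
\end{proof}

\begin{theorem}\label{thm:conj}
For conjunctions of $r$ predicates on $n\ge r$ binary attributes, $\kappa=\Theta(n^{(r+1)/2})$ and $\Rfix(\Q,L)=\Theta(\kappa+\sqrt{\kappa L})$. The constants depend only on $r$.
\end{theorem}

\begin{proof}
Let the columns of $\Gamma$ be the queries. Lemma~\ref{lem:gauss} applies with $\alpha=1$ and $\beta^2=\binom nr$, and gives $\kappa=O(n^{(r+1)/2})$.

For the lower bound, choose $r$ disjoint blocks $x^1,\dots,x^r$ of $m=\lfloor n/r\rfloor$ attributes each. For $i\in[m]^r$, let $\chi_i(x)=x^1_{i_1}\cdots x^r_{i_r}$. Put $\delta=(3m)^{-(r-1)/2}$. Every real array $(a_i)$ satisfies the Littlewood-type inequality
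\[
 \max_x\sum_i a_i\chi_i(x)\ge\delta\sum_i|a_i|.
\]
To see this, draw blocks $2,\dots,r$ uniformly and choose block $1$ optimally. Then apply Lemma~\ref{lem:Kh} once for each random block, using $\|y\|_2\ge\|y\|_1/\sqrt m$ for $y\in\R^m$.

By the separation theorem, every $\mu\in[-\delta,\delta]^{[m]^r}$ is therefore the vector $(\E\chi_i(x))_i$ for some distribution of $x$, that is, for some database. Negate a uniformly random set of blocks of even cardinality. This preserves each $\chi_i$, and gives mean zero to each product of a nonempty proper subset of its factors. In the resulting database, the query $x^1_{i_1}=\dots=x^r_{i_r}=1$ has selectivity $2^{-r}(1+\mu_i)$.

The answer set of these $m^r$ queries thus contains a cube of side $2^{1-r}\delta$. Its vertices form a gap tree of weight $2^{1-r}\delta m^r=\Omega(n^{(r+1)/2})$. Apply~\eqref{eq:sandwich}.
\end{proof}

\subsection{Range Queries}

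\begin{theorem}\label{thm:range}
For range queries, $\kappa=\Theta(\log^{3/2}k)$. In particular, the optimal total error on databases with drift at most $P$ is $\Theta(P\log^{3/2}k)$.
\end{theorem}

The idea of telescoping the oscillation of the noise down a tree comes from Bairaktari, Dahl, and Larsen~\cite{BDL}, and Harrison and Leeman~\cite{HL} use a score on a four-ary tree. We give a direct proof for our definition of insensitivity.

\begin{proof}
\emph{Upper bound.} Let the columns of $\Gamma$ be the indicators of the dyadic intervals. Each point lies in $O(\log k)$ of them, and each range is a disjoint union of $O(\log k)$ of them. Apply Lemma~\ref{lem:gauss}.

\smallskip\noindent\emph{Lower bound.} For $k<4$, use the bound for point queries. Otherwise, let $n=\lfloor\log_4k\rfloor$, and view the first $4^n$ coordinates as the leaves of a four-ary tree. An internal node is an interval $I$ with children $I_1,\dots,I_4$ from left to right. Draw a leaf $a$ uniformly. Let $I^1,\dots,I^n$ be the internal nodes on its path, starting at the root, and let $a_j\in[4]$ be the child taken at $I^j$. Let $v_a$ be the indicator of the range $[1,a]$.

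\smallskip\noindent\textbf{Step 1: Many nodes are balanced.}
Fix $\theta\in B$. Let $\omega_I$ and $\mu_I$ be the length and the midpoint of $[\min_{i\in I}\theta_i,\max_{i\in I}\theta_i]$, and put $d_I(\theta)=\mu_{I_1}-\mu_{I_3}$. Then
\[
 \omega_I\ge\tfrac12(\omega_{I_1}+\omega_{I_3})+|d_I|,
 \qquad\omega_I\ge\tfrac12(\omega_{I_2}+\omega_{I_4}).
\]
Average these inequalities and iterate from the root, where $\omega\le1$. This gives $\E_a\sum_j|d_{I^j}|\le2$. Let $N_a$ count the indices $j$ with $|d_{I^j}|\le4/n$ and $a_j=2$. By Markov's inequality, at least $n/2$ indices meet the first condition in expectation. Since $a_j$ is independent of $I^j$, we get $\E_aN_a\ge n/8$.

\smallskip\noindent\textbf{Step 2: A statistic that detects the shift.}
Write $[x]_z$ for $x$ clipped to $[-z,z]$, and define
\[
 S_a(\theta)=\sum_{j=1}^n\bigl(\mathbf 1\{a_j=2\}-\mathbf 1\{a_j=4\}\bigr)\,[d_{I^j}(\theta)]_{5/n}.
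\]
For fixed $\theta$, the summands are martingale differences. Hence $\E_aS_a(\theta)^2\le25/n$, and $|S_a(\theta)|>20/\sqrt n$ has probability at most $1/16$.

Now add $h\bar v_a$ to $\theta$, with $h=n^{-3/2}\le1/n$. If $a_j=2$, the range $[1,a]$ contains the first child of $I^j$ and misses the third, so $d_{I^j}$ increases by $h$. If $a_j=4$, the range contains both, so $d_{I^j}$ is unchanged. Therefore
\[
 hN_a\le S_a(\theta+h\bar v_a)-S_a(\theta)\le hn=1/\sqrt n.
\]
Let $\Phi_a=[S_a]_{21/\sqrt n}$. The increment $\Phi_a(\theta+h\bar v_a)-\Phi_a(\theta)$ is nonnegative, and it is at least $hN_a$ when $|S_a(\theta)|\le20/\sqrt n$. As $N_a\le n$,
\[
 \E_a\bigl[\Phi_a(\theta+h\bar v_a)-\Phi_a(\theta)\bigr]\ge h\Bigl(\frac n8-\frac n{16}\Bigr)=\frac{hn}{16}
 \qquad\text{for every }\theta\in B.
\]

\noindent\textbf{Step 3: Comparing with insensitivity.}
If $Z$ is $s$-insensitive, then $\E_Z[\Phi_a(Z+h\bar v_a)-\Phi_a(Z)]\le42sh/\sqrt n$ for each $a$. Averaging over $a$ and using Step~2 gives $s\ge n^{3/2}/672$.
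\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Online Prediction of Linear Queries.}
Our model and starting point are due to Shen, Panigrahi, and Roy~\cite{SPR}. Bernstein~\cite{Ber} studied the total absolute error of learning a fixed linear function much earlier. Herbster and Warmuth~\cite{HW} proved bounds against moving linear predictors. Converting such bounds from squared to absolute loss by Cauchy--Schwarz introduces a factor $\sqrt T$.

\paragraph{Small-Loss Bounds in Online Convex Optimization.}
Sakaue~\cite{Sak} obtains regret $O(GW+\sqrt{GWL})$ against a fixed comparator, for general convex losses and with only subgradient feedback. Here $G$ bounds the Euclidean norms of the subgradients, and the width $W$ is $\Theta(\log k)$ for the simplex. Taking $G=\sqrt k$ gives the second row of Table~\ref{tab:compare}. We use the revealed selectivity, which is stronger feedback, and obtain bounds that allow drift and are tight for each query class.

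\paragraph{Online Convex Body Chasing.}
An algorithm that chases the sets $\{w\in\Delta_k:\ip{v_t}w=\sigma_t\}$ can predict from its current point, and its error is at most its movement in $\|\cdot\|$. Sellke's $d$-competitive algorithm for $d$-dimensional normed spaces~\cite{Sel} thus gives error $O(kP)$. For a static database the sets can be intersected, and the $O(\sqrt d)$-competitive nested algorithm in $\ell_1$ of Chen, Liang, and Wang~\cite{CLW} gives error $O(\sqrt k)$. Without nesting, Christianson~\cite{Chr} proves a lower bound of $\Omega(d)$ in every norm. Our $O(\sqrt k\,P)$ bound therefore cannot be obtained from a competitive ratio for general chasing.

\paragraph{Perturbation, Privacy, and Discrepancy.}
Random linear perturbations are standard in online learning~\cite{KV}, and Abernethy et al.~\cite{AJLMT} derive small-loss bounds from their privacy-like stability. Guo, Fang, and Lu~\cite{GFL} use densities of small directional total variation to prove the Koml\'os conjecture. The shift constant is this notion applied to the body $B$ and the directions of $\Q$. The exponent $3/2$ of Theorem~\ref{thm:range} is that of private continual counting~\cite{BDL,HL}. Lemma~\ref{lem:volume} is related to the duality between small-ball probabilities and entropy~\cite{KL}, and to the comparison of Gaussian measure with volumes of coordinate sections in~\cite{DNTT}.

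\section{Conclusions and Future Work}

The shift constant of a query class determines, up to universal factors, the optimal regret of selectivity estimation under absolute loss for all budgets on drift and comparator loss. Several questions are not settled here:
(i) the joint dependence on $P$, $L$, and a prescribed horizon $T$;
(ii) an equally tight formula for fixed comparators and arbitrary classes, since our general lower bound, including the one for range queries, uses moving comparators;
(iii) the shift constant of range queries in two or more dimensions; and
(iv) an implementation whose cost per round does not grow with the history.

\begin{thebibliography}{99}\small
\bibitem{AJLMT} J.~Abernethy, Y.~H. Jung, C.~Lee, A.~McMillan, and A.~Tewari. Online learning via the differential privacy lens. \emph{NeurIPS}, 2019.
\bibitem{AHKKV} I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi, and G.~Velegkas. Optimal learners for realizable regression: PAC learning and online learning. \emph{NeurIPS}, 2023.
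\bibitem{BDL} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{Ber} E.~Bernstein. Absolute error bounds for learning linear functions online. \emph{COLT}, 1992.
\bibitem{BM} J.~Bourgain and V.~D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Invent. Math.} 88:319--340, 1987.
\bibitem{CLW} Z.~Chen, Y.~Liang, and X.~Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.
\bibitem{Chr} N.~Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
\bibitem{DNTT} D.~Dadush, A.~Nikolov, K.~Talwar, and N.~Tomczak-Jaegermann. Balancing vectors in any norm. \emph{FOCS}, 2018.
\bibitem{FS} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.} 55:119--139, 1997.
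\bibitem{GFL} S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
\bibitem{HL} C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem{HW} M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{JMLR} 1:281--309, 2001.
\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.} 71:291--307, 2005.
\bibitem{KL} J.~Kuelbs and W.~V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116:133--157, 1993.
\bibitem{NTZ} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}, 2013.
\bibitem{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34:335--343, 1973.
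\bibitem{RS} C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Arch. Math.} 8:220--233, 1957.
\bibitem{Sak} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{Sel} M.~Sellke. Chasing convex bodies optimally. \emph{SODA}, 2020.
\bibitem{SPR} F.~Shen, D.~Panigrahi, and S.~Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.
\bibitem{SV} G.~Smirnov and R.~Vershynin. Discrepancy and Fisher information. Preprint, 2026.
\end{thebibliography}

\appendix

\section{Classical Inequalities}\label{app:tools}

\begin{lemma}[Pr\'ekopa~\cite{Pre}]\label{lem:Prekopa}
If $f:\R^n\times\R^m\to[0,\infty)$ is log-concave and $\int f(x,y)\,dy$ is finite for every $x$, then this integral is a log-concave function of $x$.
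\end{lemma}

\begin{lemma}[Reverse Santal\'o inequality~\cite{BM}]\label{lem:BM}
There is a universal $c_0>0$ such that every origin-symmetric convex body $W\subset\R^n$ and its polar $W^\circ=\{\lambda:\ip\lambda x\le1\text{ for all }x\in W\}$ satisfy $\vol(W)\vol(W^\circ)\ge(c_0/n)^n$.
\end{lemma}

\begin{lemma}[Rogers--Shephard~\cite{RS}]\label{lem:RS}
Every compact convex $G\subset\R^m$ satisfies $\vol(G-G)\le\binom{2m}m\vol(G)\le4^m\vol(G)$.
\end{lemma}

\begin{lemma}[Khintchine]\label{lem:Kh}
If $\zeta_1,\dots,\zeta_n$ are independent uniform signs and $y\in\R^n$, then $\E|\sum_iy_i\zeta_i|\ge\|y\|_2/\sqrt3$.
\end{lemma}

\section{Upper Bound with Unknown Drift and Loss}\label{app:adaptive}

We remove the tuning of $\varepsilon$ by combining exponential weights~\cite{FS} with the doubling trick.

\begin{proposition}\label{prop:adaptive}
Given an $s$-insensitive vector for $\Q$, there is a deterministic algorithm such that, for every horizon and every comparator $u$,
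\[
 \hat L-L(u)=O\bigl(X+\sqrt{X\,L(u)}\bigr),\qquad\text{where }X=1+sP(u).
\]
\end{proposition}

\begin{proof}
The algorithm works in epochs $n=2,3,\dots$. In epoch $n$ it starts fresh copies of \alg\ with $\varepsilon=2^{-j}$, for $j=2,\dots,n$. It averages their predictions with weights proportional to $2^{j-n-1}e^{-\eta\Lambda_j}$, where $\eta=2^{-n}$ and $\Lambda_j$ is the loss of copy $j$ so far. The epoch ends once the algorithm's own loss $\Lambda$ in that epoch is at least $4^n$. Thus $\Lambda\le2\cdot4^n$ at all times.

The initial weights sum to at most $1$, and the loss is convex with values in $[0,1]$. The exponential weights inequality~\cite{FS} therefore gives $(1-e^{-\eta})\Lambda\le\eta\Lambda_j+(n-j+1)\ln2$. Since $1-e^{-\eta}\ge\eta-\eta^2/2$, we obtain $\Lambda-\Lambda_j\le2^n(n-j+2)$.

Let $L'$ be the loss of $u$ in the epoch. By the triangle inequality, the part of $u$ in the epoch has drift at most $P(u)$, measured from $u_0$. Theorem~\ref{thm:upper} gives $(1-2^{1-j})\Lambda_j\le L'+2^jX$, and so
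\[
 \Lambda-L'\le4\cdot4^n2^{-j}+2^jX+2^n(n-j+2).
\]
Put $i=\lfloor\log_4X\rfloor$, so that $2^i\le\sqrt X<2^{i+1}$. If $n-i\ge2$, the choice $j=n-i$ gives $\Lambda-L'\le8\cdot2^n\sqrt X$. Otherwise $2^n\le2\sqrt X$, and the same bound follows from $\Lambda\le2\cdot4^n$.

The last epoch $N$ satisfies $4^N\le4\hat L+16$. Summing over the epochs gives
\[
 \hat L-L(u)\le16\cdot2^N\sqrt X\le32\sqrt{X(\hat L+4)}.
\]
Solving this inequality for $\hat L-L(u)$, and using $X\ge1$, proves the claim.
\end{proof}

\end{document}
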